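\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Identifying long-term causal effects by cancelling the confounder:
a short proof for the confounded-mediator model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments often end before the outcome of interest is seen, while the
observational records that contain it may be confounded. For a linear Gaussian
model of this situation, Van Goffrier, Maystre and Gilligan-Lee showed that the
effect of a short-term mediator on a long-term outcome equals a ratio of two
expectations. They evaluated the two expectations separately and divided. We
give a proof in which the ratio is found without evaluating either. The
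confounder cancels from their instrument in every sample, so the theorem follows
on multiplying the outcome equation by that instrument. One more line determines
when the denominator vanishes. The proof uses no conditioning, and holds for
uncorrelated noise of any distribution with finite variance. The same reasoning
recovers the effect at the singular parameter values where the original ratio is
$0/0$.
\end{abstract}

\section{Introduction}

Many decisions depend on effects that take years to appear. A short experiment
can measure how a treatment $X$ changes an early response $M$, but the effect of
$M$ on the eventual outcome $Y$ must then be learned from observational data.
If a hidden variable $W$ influences all three, regression is generally biased.

\citet{vmg}, henceforth VMG, addressed this problem in a linear model by building
an instrumental variable from $X$ and $M$. Their main theorem, in Section~3.5 of
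their paper, says that the resulting ratio of expectations is exactly the causal
effect. Their proof compares closed forms for the numerator and denominator,
referring for the calculation to an appendix on Gaussian covariance algebra.
Neither closed form involves the distribution of the confounder. Can the
confounder be removed before any expectation is taken?

It can, and doing so leaves almost nothing to calculate. This paper contributes:
\begin{enumerate}
\item A proof of the main theorem of VMG, including both closed forms, in three
displayed lines, \eqref{eq:cancel}, \eqref{eq:outcome} and \eqref{eq:denom},
under weaker assumptions.
\item A variant of the instrument that also works at the singular parameter
values which their theorem leaves out.
\item An application of the same argument to their partially linear extension,
with the limiting regime made precise.
\end{enumerate}
The first item is our main purpose, and it does not depend on the other two.

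\section{Related work}

\paragraph{Long-term effects from combined data}
\citet{surrogate} predict long-term effects through short-term surrogates.
\citet{aci} use an experiment to correct for selection in observational data;
their linear example forms a residual with the experimental coefficient and uses
it as a control variable. Proxy methods are developed by \citet{imbens} and
\citet{hung} for long-term effects, and by \citet{guo} for front-door models
with a confounded mediator. The linear model with an unconfounded mediator is
analysed by \citet{gupta}.

\paragraph{Residuals as instruments}
Multiplying a structural equation by a variable orthogonal to its error is the
classical instrumental-variable argument. \citet{ht} showed that residuals from
other equations can serve as such variables, and \citet{cpb} construct
instruments by subtracting known direct effects. Combining observed variables
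so that a latent cause cancels is the idea behind the pseudo-residuals of
\citet{cai} and \citet{xie}. We use these ideas, but invoke no result from these
papers.

\paragraph{The earlier proof}
The only earlier proof of the theorem that we know is that of VMG. They state
the values of the two expectations and attribute them to the methods of their
Appendix~A, which comprise iterated expectations, Gaussian conditioning through
Schur complements, and Isserlis' theorem. The instrument is theirs, and so is
the expression on the right of \eqref{eq:cancel}: it motivates their
construction, and the variance calculation in their Appendix~B uses it to obtain
\eqref{eq:denom}. Our observation is that this expression already proves the
theorem. The numerator needs no separate calculation, and the Gaussian tools can
be dropped along with the Gaussian assumption.

\section{Methods}

We first fix the model and look at the unconfounded case.
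Section~\ref{sec:main} then contains the whole proof of the main theorem. The
last two subsections apply the same argument at the singular parameter values
and in the partially linear model.

\subsection{Setting up the problem}

The linear confounded-mediator model (CMM) is
\begin{equation}\label{eq:model}
X=dW+u_X,\qquad M=cX+\epsilon W+u_M,\qquad Y=aM+bW+u_Y,
\end{equation}
with $d\ne0$, so that $\epsilon/d$ is defined. The confounder $W$ is unobserved,
an experiment supplies $c$, and the target is $a$. We assume that
$W,u_X,u_M,u_Y$ have finite variances and are pairwise uncorrelated, and that
$u_X,u_M,u_Y$ have mean zero. Any two of these four variables are then
\emph{orthogonal}: their product has mean zero. The model of VMG is the special
case where they are independent Gaussians and $\E[W]\ne0$. We write
$\sigma_X^2$ and $\sigma_M^2$ for the variances of $u_X$ and $u_M$.

Given $N$ independent samples from \eqref{eq:model}, put $A.B=\sum_iA_iB_i$, so
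that $\E[A.B]=N\,\E[AB]$. The $c$-residual is $R_c=M-cX$, as in the definition
of the improved instrument in Section~3.4 of VMG. (They also use this symbol for
a least-squares residual; see Appendix~\ref{app:reading}.)

\subsection{Warm-up: an unconfounded mediator}

If $\epsilon=0$ then $R_c=u_M$, which is orthogonal to $W$ and $u_Y$. The
equation for $Y$ therefore gives $\E[R_cY]=a\,\E[R_cM]$. For general $\epsilon$
the residual contains an extra term $\epsilon W$. But $(\epsilon/d)X$ contains
the same term, so we can subtract it.

\subsection{Unbiasedness of the $\epsilon/d$-improved instrument}
\label{sec:main}

The instrument of VMG is $R=R_c-(\epsilon/d)X$. By \eqref{eq:model},
\begin{equation}\label{eq:cancel}
R=(\epsilon W+u_M)-\frac{\epsilon}{d}(dW+u_X)=u_M-\frac{\epsilon}{d}u_X .
\end{equation}

\begin{theorem}[Van Goffrier, Maystre and Gilligan-Lee]\label{thm:main}
In a linear CMM, let $\Delta=\sigma_M^2-(c\epsilon/d)\sigma_X^2$. If
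$\Delta\ne0$, then for every sample size
\[
\frac{\E\bigl[R_c.Y-\frac{\epsilon}{d}X.Y\bigr]}
     {\E\bigl[R_c.M-\frac{\epsilon}{d}X.M\bigr]}
=\frac{\E\bigl[M.Y-(c+\frac{\epsilon}{d})X.Y\bigr]}
      {\E\bigl[M.M-(c+\frac{\epsilon}{d})X.M\bigr]}=a .
\]
For all values of $\Delta$, the numerators equal $Na\Delta$ and the denominators
equal $N\Delta$.
\end{theorem}

\begin{proof}
By definition, both numerators are $N\,\E[RY]$ and both denominators are
$N\,\E[RM]$. By \eqref{eq:cancel}, $R$ is orthogonal to $W$ and $u_Y$, so
\begin{equation}\label{eq:outcome}
\E[RY]=\E[R(aM+bW+u_Y)]=a\,\E[RM].
\end{equation}
Since $M$ differs from $u_M+cu_X$ by a multiple of $W$,
\begin{equation}\label{eq:denom}
\E[RM]=\E\Bigl[\Bigl(u_M-\frac{\epsilon}{d}u_X\Bigr)(u_M+cu_X)\Bigr]=\Delta .
\qedhere
\end{equation}
\end{proof}

The condition $\Delta\ne0$ is not an added restriction. When $\Delta=0$ the ratio
is $0/0$; this is the \emph{pole} that VMG set aside just before their theorem.
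As in their statement, unbiasedness refers to a ratio of expectations. It cannot
refer to the expectation of the ratio $R.Y/R.M$, which generally does not exist
(Appendix~\ref{app:reading}).

In practice VMG replace $\epsilon/d$ by $(\bar M-c\bar X)/\bar X$, where bars
denote sample means. Then $c$ cancels, and their estimator is
\[
\hat a=\frac{M.Y-(\bar M/\bar X)\,X.Y}{M.M-(\bar M/\bar X)\,X.M}.
\]
If $\E[W]\ne0$ and $\Delta\ne0$, the strong law of large numbers gives
$\bar M/\bar X\to\E[M]/\E[X]=c+\epsilon/d$ and hence
$\hat a\to\E[RY]/\E[RM]=a$ almost surely.

\subsection{An instrument without a pole}

VMG move the pole by bringing in a further observed variable that acts on $X$.
In fact the pole can be avoided without one. Step \eqref{eq:outcome} works for
any variable orthogonal to $W$ and $u_Y$, and we can obtain another such variable
by subtracting a constant from $R_c$:
\[
I=R_c-\frac{\E[XR_c]}{\E[X]} .
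\]

\begin{proposition}\label{prop:pole}
In a linear CMM with $\E[W]\ne0$ and $\sigma_M^2>0$, we have
$\E[IM]=\sigma_M^2$ and $\E[IY]/\E[IM]=a$.
\end{proposition}

\begin{proof}
As $\E[X]=d\,\E[W]\neq0$, the variable $I$ is defined. It is $\epsilon W+u_M$
minus a constant, so it is orthogonal to $u_X$ and $u_Y$. The choice of constant
makes it orthogonal to $X$, and hence to $W=(X-u_X)/d$. Multiplying the equations
for $Y$ and $M$ by $I$ gives $\E[IY]=a\,\E[IM]$ and
$\E[IM]=\E[Iu_M]=\sigma_M^2$.
\end{proof}

\subsection{The same argument in a partially linear CMM}

VMG also consider the model
\[
X=f(W)+u_X,\qquad M=cX+g(W)+u_M,\qquad Y=aM+bW+u_Y,
\]
where $f$ and $g$ are polynomials, $f$ is invertible on $\mathbb R$, and
$W,u_X,u_M,u_Y$ are independent Gaussians, the last three centred. With
$h=g\circ f^{-1}$, their instrument is
\[
R=M-cX-h(X)=u_M+D,\qquad D=h(f(W))-h(f(W)+u_X).
\]
Since $D$ is independent of $u_M$ and $u_Y$, multiplying the equations for $Y$
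and $M$ by $R$ gives the bias of the ratio of expectations:
\begin{equation}\label{eq:bias}
B:=\frac{\E[RY]}{\E[RM]}-a
=\frac{b\,\E[DW]}{\sigma_M^2+\E[D(cX+g(W))]} .
\end{equation}

\begin{proposition}\label{prop:partial}
Fix $f,g,a,b,c$ and the law of $W$. Let $\sigma_X^2/\sigma_M^2\to0$ along a
sequence on which $\sigma_X$ is bounded. If $\sigma_M$ is bounded away from zero,
or if $f'$ has no real zero, then $B$ is eventually defined and $B\to0$.
\end{proposition}

\begin{proof}
It suffices to show that the two expectations on the right of \eqref{eq:bias}
are $o(\sigma_M^2)$. Write $u_X=\sigma_X\xi$ with $\xi$ standard normal. Since
$|f^{-1}(x)|=O(1+|x|)$, the continuous function $h$ has polynomial growth, so
both integrands are dominated by a fixed polynomial in $|W|$ and $|\xi|$. The
expectations are thus bounded, and they tend to zero with $\sigma_X$ by dominated
convergence. This settles the first case, because every subsequence has a further
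subsequence on which $\sigma_X\to0$ or $\sigma_M\to\infty$.

In the second case $|f'|$ is bounded away from zero, so $h'$ and $h''$ also have
polynomial growth. Taylor's theorem gives
$D=-\sigma_X\xi\,h'(f(W))+\sigma_X^2\rho$, with $|\rho|$ dominated by a fixed
polynomial in $|W|$ and $|\xi|$. As $\xi$ is centred and independent of $W$, both
expectations are $O(\sigma_X^2)=o(\sigma_M^2)$.
\end{proof}

This covers the regime that VMG discuss, in which $\sigma_X\to0$ and the other
parameters are fixed. Their second theorem is worded with the sole condition
$\sigma_X^2/\sigma_M^2\to0$. Appendix~\ref{app:nonlinear} shows that this
condition alone is insufficient when both variances move.

\section{Example}

We check the formulas exactly at a setting that VMG simulate: $a=b=c=d=1$,
$\E[W]=1$, and $W,u_X,u_M,u_Y$ of unit variance. With $p=1+\epsilon$, the four
moments in Theorem~\ref{thm:main} are
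\[
\E[MY]=2p^2+2p+2,\quad \E[XY]=2p+3,\quad \E[M^2]=2p^2+2,\quad \E[XM]=2p+1 .
\]
Our proof computes none of them. They combine to give
$\E[RY]=\E[RM]=1-\epsilon$, in agreement with the theorem and with the pole that
VMG observe at $\epsilon=1$. At that point $I=M-X-2$, $\E[Y]=3$ and $\E[M]=2$,
so Proposition~\ref{prop:pole} returns
\[
\frac{\E[IY]}{\E[IM]}=\frac{14-7-6}{10-5-4}=1=a .
\]

\section{Conclusion}

The main theorem of VMG holds because their instrument is a combination of $u_X$
and $u_M$, while $Y-aM$ is a combination of $W$ and $u_Y$. Using this fact before
taking expectations replaces the comparison of two computed quantities by one
orthogonality relation. It also shows that Gaussianity plays no part in the
theorem, and that the pole comes from the choice of instrument and is no obstacle
to identifying the effect.

\begin{thebibliography}{99}

\bibitem[Athey et~al.(2019)]{surrogate}
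S.~Athey, R.~Chetty, G.~W. Imbens and H.~Kang.
The surrogate index: Combining short-term proxies to estimate long-term treatment
effects more rapidly and precisely. NBER Working Paper 26463, 2019.

\bibitem[Athey et~al.(2020)]{aci}
S.~Athey, R.~Chetty and G.~W. Imbens.
Combining experimental and observational data to estimate treatment effects on
long term outcomes. arXiv:2006.09676, 2020.

\bibitem[Cai et~al.(2019)]{cai}
R.~Cai, F.~Xie, C.~Glymour, Z.~Hao and K.~Zhang.
Triad constraints for learning causal structure of latent variables.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Chen et~al.(2015)]{cpb}
B.~Chen, J.~Pearl and E.~Bareinboim.
Incorporating knowledge into structural equation models using auxiliary
variables. arXiv:1511.02995, 2015.

\bibitem[Davidson and MacKinnon(2007)]{dm}
R.~Davidson and J.~G. MacKinnon.
Moments of IV and JIVE estimators. \emph{The Econometrics Journal}, 10, 2007.

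\bibitem[Guo et~al.(2026)]{guo}
H.~Guo, B.~Y. Wen and I.~Shpitser.
Proximal identification and estimation in front-door causal structures with
unobserved confounding of the mediator. arXiv:2607.10515, 2026.

\bibitem[Gupta et~al.(2020)]{gupta}
S.~Gupta, Z.~C. Lipton and D.~Childers.
Estimating treatment effects with observed confounders and mediators.
arXiv:2003.11991, 2020.

\bibitem[Hausman and Taylor(1983)]{ht}
J.~A. Hausman and W.~E. Taylor.
Identification in linear simultaneous equations models with covariance
restrictions: An instrumental variables interpretation.
\emph{Econometrica}, 51(5):1527--1549, 1983.

\bibitem[Hung and Chen(2026)]{hung}
T.-C. Hung and Y.-C. Chen.
The proximal surrogate index: Long-term treatment effects under unobserved
confounding. arXiv:2601.17712, 2026.

\bibitem[Imbens et~al.(2022)]{imbens}
G.~Imbens, N.~Kallus, X.~Mao and Y.~Wang.
Long-term causal inference under persistent confounding via data combination.
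arXiv:2202.07234, 2022.

\bibitem[Van Goffrier et~al.(2023)]{vmg}
G.~Van Goffrier, L.~Maystre and C.~Gilligan-Lee.
Estimating long-term causal effects from short-term experiments and long-term
observational data with unobserved confounding.
In \emph{Proceedings of the Second Conference on Causal Learning and Reasoning},
PMLR 213:791--813, 2023. arXiv:2302.10625.

\bibitem[Xie et~al.(2020)]{xie}
F.~Xie, R.~Cai, B.~Huang, C.~Glymour, Z.~Hao and K.~Zhang.
Generalized independent noise condition for estimating latent variable causal
graphs. arXiv:2010.04917, 2020.

\end{thebibliography}

\appendix

\section{Two Other Readings of the Main Theorem}\label{app:reading}

Two other readings of the statement might suggest themselves. We show that both
fail, already in the independent Gaussian model with positive variances.

\paragraph{The least-squares residual}
For a constant $t$ we have $M-tX=R+(c+\epsilon/d-t)X$, so by \eqref{eq:outcome}
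\[
\E[(M-tX)(Y-aM)]=bd\,(c+\epsilon/d-t)\,\E[W^2].
\]
If $b\ne0$, only $t=c+\epsilon/d$ gives a valid instrument. The least-squares
slope $M.X/X.X$ tends to $\beta=c+d\epsilon\,\E[W^2]/\E[X^2]$. Taking $R_c$ to be
the least-squares residual would give $t=\beta+\epsilon/d$ in the large-sample
limit, which is invalid whenever $b\epsilon\ne0$. So $R_c$ in the theorem must be
$M-cX$.

\paragraph{The expectation of the ratio}
It is well known that just-identified instrumental estimators typically have no
mean; see \citet{dm}. Here is a direct check when $cd+\epsilon\ne0$. Condition on
all samples of $u_X$ and $u_M$. This fixes the vector $R$, which is almost surely
nonzero. Then $S=R.M$ equals $(cd+\epsilon)R.W$ plus a constant, so it is a
nondegenerate Gaussian, and $T=R.u_Y$ is a nondegenerate centred Gaussian
independent of the samples of $W$. By symmetry $\E|s+T|\ge\E|T|$ for every real
$s$. Under the conditional law, therefore,
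\[
\E\left|\frac{R.Y}{R.M}-a\right|
=\E\left|\frac{b\,R.W+T}{S}\right|
\ge\E|T|\;\E\frac1{|S|}=\infty .
\]
Hence $R.Y/R.M$ is not integrable for any $N$.

\section{Nonlinear Bias Examples}\label{app:nonlinear}

In both examples $\sigma_X^2/\sigma_M^2\to0$ while $B$ stays constant and
nonzero. We take $W$ to be a nondegenerate Gaussian and write $\sigma=\sigma_X$.

\paragraph{Unbounded treatment noise}
Let $f(w)=w$, $g(w)=w^3$, $b=c=1$ and $q=\E[W^2]$. Then
$D=-(3W^2u_X+3Wu_X^2+u_X^3)$, so
\[
\E[DW]=-3q\sigma^2,\qquad
\E[D(X+W^3)]=-3\sigma^2\bigl(2q+\sigma^2+\E[W^4]\bigr).
\]
Set $\sigma_M^2=3\sigma^2(3q+\sigma^2+\E[W^4])$ and let $\sigma\to\infty$. Then
$\sigma^2/\sigma_M^2\to0$, but \eqref{eq:bias} gives $B=-1$.

\paragraph{Vanishing mediator noise and a zero of $f'$}
Let $f(w)=w^3$, $g(w)=w$, $b=1$ and $c=0$. Then $B=A/(\sigma_M^2+A)$ with
$A=\E[DW]$. Write $u_X=\sigma\xi$, and let $s$ and $t$ be the real cube roots of
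$W^3+\sigma\xi$ and $W^3-\sigma\xi$. By the symmetry of $\xi$,
\[
A=\E\Bigl[W\Bigl(W-\frac{s+t}{2}\Bigr)\Bigr].
\]
The integrand is nonnegative, because
$W^3-\bigl(\frac{s+t}{2}\bigr)^3=\frac38(s+t)(s-t)^2$ and $s+t$ has the sign of
$s^3+t^3=2W^3$. By Taylor's theorem, the integrand divided by $\sigma^2$ tends
almost surely to $\xi^2/(9W^4)$ as $\sigma\to0$. This limit has infinite mean, so
$A/\sigma^2\to\infty$ by Fatou's lemma. Setting $\sigma_M^2=A$ gives
$\sigma^2/\sigma_M^2\to0$ and $B=1/2$.

\end{document}
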